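# Reading a Phase-Separating Medium from Binary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro's Phase Separation Binary Classifier (PSBC) labels an input by evolving it under an Allen–Cahn equation, whose heterogeneous medium is learned from data. We ask whether the labels determine that medium. For the continuum model they determine much more. The set of initial data that a bistable equation $u_t=\nabla\cdot(A(x)\nabla u)+f(x,u)$ drives to zero determines both $A$ and $f$, up to the unit of time. The same holds for every non-constant monotone binary readout, even an unknown one.

A $C^s$ Allen–Cahn medium in dimension $d$ can be recovered with uniform error $\delta$ from $O(\delta^{-d/s})$ adaptively chosen labels, and this order is optimal. When the coefficients vary over finitely many blocks of layers, any piece of the decision boundary determines all the blocks. The proofs use rapidly oscillating inputs placed near the decision boundary.

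## 1 Introduction

Many experiments end in a yes or a no: a population settles or dies out, a flame spreads or is quenched, a mixture relaxes to one phase or the other. Such an experiment is a binary classifier of its initial state. Monteiro (2020) made this a model for supervised learning. The features of an individual form the initial condition of a discretization of

$$u_t=\varepsilon^2\Delta u+f(u;\alpha),\qquad f(u;\alpha)=u(1-u)(u-\alpha),\tag{1.1}$$

and the label is obtained by thresholding an average of the final state. The medium $\alpha$ plays the role of the trainable weights.

Section 1.1 of that paper formulates the continuum problem as one of reconstructing the medium from data, and Section 4.1 proposes learning the diffusion matrix too. It is not evident that labels contain this information. Diffusion erases the fine structure of the input, the readout erases location, and only one bit is kept. We show that the information is nevertheless there.

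### 1.1 Mathematical setting: bistable equations and their predictors

Let $\Omega$ be the closure of a bounded connected smooth domain of $\mathbb R^d$, $d\ge1$, with no-flux boundary conditions, or the torus $\mathbb R^d/\mathbb Z^d$. Consider

$$u_t=\mathcal Lu+f(x,u),\qquad \mathcal Lu=\nabla\cdot(A(x)\nabla u),\tag{1.2}$$

where $A$ is smooth, symmetric and positive definite on $\Omega$. When $A=\varepsilon^2\mathrm{Id}$ we also allow the cube $[0,1]^d$ with Neumann conditions.

We assume that $f(x,0)=f(x,1)=0$, and that $f,f_u,f_{uu}$ are continuous and bounded by $M$ on $\Omega\times\mathbb R$. Only the values for $u\in[0,1]$ matter, so the cubic is included after a cutoff. We call $f$ *bistable* if, for some continuous $\alpha:\Omega\to(0,1)$, it is negative for $0<u<\alpha(x)$ and positive for $\alpha(x)<u<1$.

Inputs belong to $\mathcal X=\{v\in C(\Omega):0<v<1\}$, and $S_tv$ is the mild solution starting from $v$.

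**Definition 1 (Monotone predictor).** A non-constant map $h:\mathcal X\to\{0,1\}$ is a *monotone predictor* of (1.2) if, for some $\tau>0$,

$$S_\tau v\le S_\tau v'\quad\Longrightarrow\quad h(v)\le h(v').$$

There are two basic examples.

- For $0<T<\infty$, let $h_T(v)=1$ exactly when $\mathrm{Mean}(S_Tv)\ge\frac12$. This is the PSBC rule without relabeling.
- Let $h_\infty(v)=0$ exactly when $S_tv\to0$ uniformly as $t\to\infty$. For bistable $f$, the comparison principle makes this a monotone predictor with any $\tau$.

**Problem 2 (Recovery from labels).** Can two different equations have the same predictor? If not, how many labels are needed to recover the medium?

The study of $h_\infty$ has mostly gone from the equation to the labels. Zlatoš (2006) and Du and Matano (2010) established sharp thresholds on the line. Alfaro, Hamel and Roques (2023) and Alfaro et al. (2026) showed how fragmenting an initial datum can change its fate.

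Results in the opposite direction use real-valued measurements. Cristofol et al. (2012) determine a polynomial reaction term in one dimension from time traces of several solutions and their derivatives. Kaltenbacher and Rundell (2026) reconstruct coefficients of Allen–Cahn type equations from measured values of solutions. Alberola, Aroua and Caro (2026) study the recovery of a linear time-dependent potential from the whole initial-to-final map. We know of no earlier uniqueness theorem for (1.2) whose only data are binary outcomes.

The closest technique is that of Mazari, Nadin and Toledo Marrero (2021). They optimize the final mass over initial data, and use rapidly oscillating perturbations to isolate $f''$ at the initial time. We borrow that idea. To identify a variable diffusion we need a nonlinear expansion that goes one order further.

### 1.2 Outline of the paper

Section 2 computes the effect of a rapidly oscillating perturbation, which we call a *ripple*. Section 3 answers Problem 2:

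- one predictor determines the equation up to the unit of time (Theorem 5);
- the optimal number of labels for a $C^s$ medium is of order $\delta^{-d/s}$ (Theorem 6);
- a piece of the decision boundary determines a layered medium (Theorem 8).

Section 4 discusses limitations and open questions. Standard facts are collected in Appendix A, and the two longer proofs are in Appendix B.

### 1.3 Notation

We write $\|\cdot\|$ for the supremum norm, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\phi_\pm=\max\{\pm\phi,0\}$. The interior of $\Omega$ is $\Omega^\circ$; on the torus we set $\Omega^\circ=(0,1)^d$. We put $\mathcal D=C_c^\infty(\Omega^\circ)$. Brackets $\langle\cdot\rangle$ denote the average over a $2\pi$-periodic variable $\theta$.

## 2 The reasoning behind the reconstruction

### 2.1 A first look at threshold data

A *threshold datum* of a labeling $h$ is a point of $\mathcal X$ that is a uniform limit both of data labeled $0$ and of data labeled $1$. Every connected set carrying both labels contains one.

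Let $v$ be a threshold datum of a monotone predictor. By the continuity of $S_\tau$ and the compactness of $\Omega$,

$$S_\tau v'>S_\tau v\text{ on }\Omega\ \Longrightarrow\ h(v')=1,\qquad S_\tau v'<S_\tau v\text{ on }\Omega\ \Longrightarrow\ h(v')=0.\tag{2.1}$$

Arbitrarily small effects can therefore be detected, with no smoothness assumption on the decision boundary.

Diffusion supplies the strict inequalities. There is $m=m(\Omega,A,M,\tau)>0$ such that, for all continuous $v,v':\Omega\to[0,1]$,

$$S_\tau v'-S_\tau v\ \ge\ m\int(v'-v)_+-\frac1m\int(v'-v)_-\quad\text{on }\Omega;\tag{2.2}$$

see Appendix A. In particular, $S_\tau\mathcal X\subset\mathcal X$.

### 2.2 What a ripple leaves behind

A ripple of frequency $k$ disappears in a time of order $k^{-2}$. During that time the reaction converts part of it into a non-oscillating residue, which depends only on the coefficients where the ripple was placed.

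Fix a nonzero $\chi\in\mathcal D$, a unit vector $\xi$, and a nonzero real trigonometric polynomial $\vartheta$ with $\langle\vartheta\rangle=0$. Set $q(x)=\xi\cdot A(x)\xi$. Let $W(\theta,\sigma)$ be the periodic solution of $W_\sigma=W_{\theta\theta}$ with $W(\cdot,0)=\vartheta$.

Let $v\in\mathcal X$ be a constant plus an element of $\mathcal D$. Let $N(x,y)$ be smooth with $N(x,0)=0$, and suppose that, for some $\mu\in[0,1]$,

$$0<v(x)+y<1,\qquad |N_y(x,y)-f_u(x,v(x)+y)|\le\mu\tag{2.3}$$

whenever $x\in\operatorname{supp}\chi$ and $|y|\le2\|\chi\|\|\vartheta\|$. For smooth $f$ we take $N=f(x,v+y)-f(x,v)$ and $\mu=0$. Positive $\mu$ will allow us to treat rough media. Define

$$g_2=\frac1q\int_0^\infty\langle N(x,\chi W)\rangle\,d\sigma,\qquad g_3=\frac{A\xi\cdot\nabla q}{2q^3}\,\chi^3\int_0^\infty\sigma^2\langle N_{yyy}(x,\chi W)\,W_\theta^3\rangle\,d\sigma.\tag{2.4}$$

**Proposition 3 (Residue of a ripple).** Let $\tau,K>0$. There are constants $C_0,C_1$ such that, for all $k\ge C_1$ and all $\zeta\in C(\Omega)$ with $\|\zeta\|\le K$, the functions

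$$v_k=v+k^{-2}\zeta+\chi(x)\vartheta(k\xi\cdot x),\qquad \bar v_k=v+k^{-2}\zeta+k^{-2}g_2+k^{-3}g_3$$

belong to $\mathcal X$ and satisfy

$$\|S_\tau v_k-S_\tau\bar v_k\|\le C_0\,\mu\,k^{-2}+C_1k^{-4}.\tag{2.5}$$

The constant $C_0$ depends only on $\Omega,A,M,\tau,\vartheta$. With these fixed, $C_1$ is bounded by a polynomial in $K$, $1/\|\chi\|$, $1/\min v(1-v)$, and the supremum norms of finitely many derivatives of $v$, $\chi$ and $N|_{|y|\le1}$.

The proof is in Appendix B.1. Combining (2.1), (2.2) and (2.5) gives the form in which we use it.

**Corollary 4 (The label reads the sign of the residue).** Suppose also that $v$ is a threshold datum of a monotone predictor $h$ with time $\tau$. Put $\phi=\bar v_k-v$. If

$$m\int\phi_+-\frac1m\int\phi_->C_0\,\mu\,k^{-2}+C_1k^{-4},\tag{2.6}$$

then $h(v_k)=1$. If (2.6) holds with $-\phi$ in place of $\phi$, then $h(v_k)=0$.

The two terms in (2.4) have different roles. The term $g_2$ sees the ratio of reaction to diffusion, and is unchanged when both are multiplied by a function $\rho(x)$. The term $g_3$ vanishes for a sinusoid. For a ripple that rises and falls at different rates, it detects $\nabla\rho$.

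## 3 Ripples applied to the recovery problem

### 3.1 One predictor determines the equation

**Theorem 5 (Rigidity).** Consider two equations (1.2) on $\Omega$ with smooth coefficients $(A,f)$ and $(\tilde A,\tilde f)$. Assume that for no $x$ is $f(x,\cdot)|_{[0,1]}$ a polynomial of degree at most two. If the equations have a monotone predictor in common, then for some constant $\lambda>0$,

$$\tilde A=\lambda A\ \text{ on }\Omega,\qquad \tilde f=\lambda f\ \text{ on }\Omega\times[0,1].$$

In particular, two smooth bistable equations with the same basin of attraction of $0$ in $\mathcal X$ differ only by the unit of time.

The factor $\lambda$ is unavoidable, since rescaling time preserves the set of monotone predictors. If both reactions are cubics as in (1.1), their leading coefficients force $\lambda=1$.

**Proof.** *Step 1: threshold data with a prescribed local value.* Fix $x_0\in\Omega^\circ$ and $a\in(0,1)$. Choose $v^0\in\mathcal X$ with $h(v^0)=0$. Applying (2.2) with $v'=0$ gives $S_\tau v\le m^{-1}\int v$. Hence any $v\in\mathcal X$ with small integral satisfies $S_\tau v\le S_\tau v^0$ and has label $0$. Likewise, $v$ has label $1$ when $\int(1-v)$ is small.

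Take $\varphi\in\mathcal D$ with small integral, $0\le\varphi\le1$, and $\varphi=1$ near $x_0$. The path $c(1-\varphi)+a\varphi$, $0<c<1$, carries both labels. It therefore contains a threshold datum $v$, and $v=a$ near $x_0$.

*Step 2: comparing residues.* Take $\vartheta=\sin\theta+\sin2\theta$, and let $\chi\ge0$ be nonzero, of small amplitude, and supported where $v=a$. Apply Proposition 3 to each equation with $\mu=0$, obtaining $g_2,g_3$ and $\tilde g_2,\tilde g_3$. We claim that neither of the following can occur:

1. $g_2-\tilde g_2$ is not identically zero and does not change sign;
2. $g_2=\tilde g_2$, while $g_3-\tilde g_3$ is not identically zero and does not change sign.

Indeed, choose $\zeta=-\frac12(g_2+\tilde g_2)-\frac1{2k}(g_3+\tilde g_3)$. The datum $v_k$ is the same for both equations. The function $\phi$ of Corollary 4 is

$$\tfrac12k^{-2}(g_2-\tilde g_2)+\tfrac12k^{-3}(g_3-\tilde g_3)$$

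for the first equation, and its negative for the second. In case 1, one of $\int\phi_\pm$ is of exact order $k^{-2}$ and the other is $O(k^{-3})$. In case 2, one is of exact order $k^{-3}$ and the other vanishes. For large $k$, Corollary 4 thus assigns both labels to $v_k$, which is impossible.

*Step 3: the ratio of reaction to diffusion.* We have $W=e^{-\sigma}\sin\theta+e^{-4\sigma}\sin2\theta$, so $\int_0^\infty\langle W^2\rangle\,d\sigma=\frac5{16}$. Taylor's formula gives

$$g_2=\chi^2\Big(\frac5{32}\,\frac{f_{uu}(x,a)}{q(x)}+O(\|\chi\|)\Big).$$

If $f_{uu}/q$ and $\tilde f_{uu}/\tilde q$ differed at $(x_0,a)$, a $\chi$ with small amplitude and small support would produce case 1. So they agree, for all $x_0$, $a$ and $\xi$.

Consequently $f/q-\tilde f/\tilde q$ is affine in $u\in[0,1]$. It vanishes at $u=0$ and $u=1$, hence identically. Since $f(x,\cdot)\not\equiv0$, the smooth positive ratio $\rho=\tilde q/q$ does not depend on $\xi$. Thus

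$$\tilde A=\rho(x)A,\qquad \tilde f=\rho(x)f.$$

*Step 4: $\rho$ is constant.* Now (2.4) gives $\tilde g_2=g_2$ exactly. Moreover $\langle W_\theta^3\rangle=\frac32e^{-6\sigma}$, so $\int_0^\infty\sigma^2\langle W_\theta^3\rangle\,d\sigma=\frac1{72}$. Using $\nabla(\rho q)=\rho\nabla q+q\nabla\rho$ in (2.4), we obtain

$$\tilde g_3-g_3=\frac{A\xi\cdot\nabla\log\rho}{144\,q^2}\,\chi^3\big(f_{uuu}(x,a)+O(\|\chi\|)\big).$$

Suppose $\nabla\rho(x_0)\ne0$. Choose $\xi$ parallel to this vector, and choose $a$ with $f_{uuu}(x_0,a)\ne0$. A small $\chi$ then produces case 2. Hence $\nabla\rho=0$ on the connected set $\Omega^\circ$.

Finally, a bistable $f(x,\cdot)$ has exactly three zeros in $[0,1]$ and so is not quadratic. The last assertion follows by taking $h=h_\infty$. ∎

### 3.2 The number of labels needed

Consider (1.1) on $\Omega=[0,1]^d$. Fix $\varepsilon,s,R>0$ and $T\in(0,\infty]$. The unknown medium lies in the Hölder class

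$$\mathcal A=\{\alpha:\ \tfrac14\le\alpha\le\tfrac34,\ \|\alpha-\tfrac12\|_{C^s}\le R\}.$$

A learner submits data $v\in\mathcal X$ one at a time and receives $h_T(v)$. Each choice may depend on earlier answers. Let $n(\delta)$ be the least number of labels with which a deterministic learner can approximate every $\alpha\in\mathcal A$ with uniform error at most $\delta$.

**Theorem 6 (Optimal number of labels).** There is $C=C(d,\varepsilon,s,R,T)$ such that, for all small $\delta$,

$$C^{-1}\delta^{-d/s}\le n(\delta)\le C\,\delta^{-d/s}.$$

The lower bound holds for arbitrary yes-or-no questions about $\alpha$. Up to a constant, observing whether solutions die out is therefore as informative as any binary measurement of the medium.

The labels of constant data are nondecreasing. By comparison, constants below $\frac14$ have label $0$ and constants above $\frac34$ have label $1$. So there is a constant threshold datum $c_*=c_*(\alpha)\in[\frac14,\frac34]$.

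**Lemma 7 (One label is one comparison).** There is $b>0$ such that the following holds for all small $\delta$, with $k=\delta^{-b}$. For each $x_0\in\Omega$ there is $\chi\in\mathcal D$ such that, for all $\alpha\in\mathcal A$, $a\in[0,1]$ and $|c-c_*(\alpha)|\le k^{-4}$, the datum

$$c+\chi(x)\sin(kx_1)-\frac{1+a-3c}{4\varepsilon^2k^2}\,\chi(x)^2\tag{3.1}$$

has label $1$ if $\alpha(x_0)\ge a+\delta$, and label $0$ if $\alpha(x_0)\le a-\delta$.

**Proof.** Let $\chi$ be a rescaled copy of a fixed bump of height $\frac1{10}$. We support it in an interior ball of radius comparable to $\delta^{1/\min\{s,1\}}$, on which $|\alpha-\alpha(x_0)|\le\delta/4$ for every $\alpha\in\mathcal A$.

Take $\tau=\min\{T,1\}$, $\vartheta=\sin\theta$, $\xi=e_1$ and $v=c_*$. The constants $m$ and $C_0$ are uniform over $\mathcal A$. Put

$$\gamma=\frac{m\delta}{8\varepsilon^2}\int\chi^2,\qquad \mu=\min\Big\{\frac\delta4,\frac{\gamma}{2C_0}\Big\}.$$

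Both are bounded below by a power of $\delta$.

Extend $\alpha$ to $\mathbb R^d$ by nearest-point projection and mollify it, obtaining $\alpha^\sharp$ with $\|\alpha^\sharp-\alpha\|\le\mu$. Each fixed derivative of $\alpha^\sharp$ or $\chi$ is bounded by a power of $1/\delta$. Since $|\partial_\alpha f_u|=|2u-1|\le1$, condition (2.3) holds for

$$N(x,y)=f(c_*+y;\alpha^\sharp(x))-f(c_*;\alpha^\sharp(x)).$$

The odd powers of $W=e^{-\sigma}\sin\theta$ have mean zero, and $q=\varepsilon^2$ is constant. Therefore

$$g_2=\frac{1+\alpha^\sharp-3c_*}{4\varepsilon^2}\,\chi^2,\qquad g_3=0.$$

The datum (3.1) is $v_k$ for a uniformly bounded $\zeta$. Thus $C_1$ is bounded by a power of $1/\delta$, and

$$\phi=\frac{\alpha^\sharp-a}{4\varepsilon^2k^2}\,\chi^2+O(k^{-4}).$$

If $\alpha(x_0)\ge a+\delta$, then $\alpha^\sharp-a\ge\delta/2$ on $\operatorname{supp}\chi$. The left side of (2.6) is then at least $\gamma k^{-2}-O(k^{-4})$, and the right side is at most $\frac12\gamma k^{-2}+C_1k^{-4}$. So (2.6) holds when $k$ is a sufficiently large fixed power of $1/\delta$. The other case is symmetric. ∎

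**Proof of Theorem 6.** What remains is a version of the coding and packing arguments of Kolmogorov and Tikhomirov (1959).

Let $\Pi_j$ be piecewise Lagrange interpolation, of degree $\lceil s\rceil$ in each variable, at equispaced nodes of the dyadic cubes of side $2^{-j}$. It uses $O(2^{jd})$ nodes. There is $\Lambda\ge1$, independent of $j$, such that $\Pi_j$ amplifies nodal errors by at most $\Lambda$ and $\|\alpha-\Pi_j\alpha\|\le\Lambda2^{-js}$ for $\alpha\in\mathcal A$.

Let $J$ be minimal with $2\Lambda2^{-Js}\le\delta$. We use Lemma 7 with tolerance $\delta'=2^{-Js}/4$. Bisection among constants finds a suitable $c$ with $O(\log(1/\delta))$ labels, and this is done only once.

Suppose $\alpha(x_0)$ is known to lie in a subinterval of $[0,1]$ of length $\ell$. Submitting (3.1), with $a$ the midpoint, reduces the length to at most $\ell/2+\delta'$. After $i$ such labels it is at most $2^{-i}\ell+2\delta'$.

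We construct $\alpha_j$ with $\|\alpha-\alpha_j\|\le2\Lambda2^{-js}$, starting from $\alpha_0=\frac12$. Given $\alpha_j$ with $j<J$, the value of $\alpha$ at each node of $\Pi_{j+1}$ lies in a known interval of length at most $4\Lambda2^{-js}$. Since $2\delta'\le\frac12 2^{-(j+1)s}$, a number of labels depending only on $\Lambda$ and $s$ shortens that interval to length $2^{-(j+1)s}$. Interpolating the midpoints gives $\alpha_{j+1}$. The total cost of $\alpha_J$ is

$$O(\log(1/\delta))+\sum_{j\le J}O(2^{jd})=O(\delta^{-d/s}).$$

For the lower bound, fix $\varphi\in\mathcal D$ with $\|\varphi\|=1$. For a small fixed $\kappa>0$ and any integer $L\ge1$, the $2^{L^d}$ functions

$$\tfrac12+\kappa L^{-s}\sum_{i\in\{0,\dots,L-1\}^d}\omega_i\,\varphi(Lx-i),\qquad\omega_i\in\{0,1\},$$

belong to $\mathcal A$ and have mutual distances $\kappa L^{-s}$. Choose $L$ comparable to $\delta^{-1/s}$ with $\kappa L^{-s}>2\delta$. These media must produce distinct strings of answers, so $n(\delta)\ge L^d$. ∎

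### 3.3 Media that vary over layers

The PSBC may share its weights within blocks of layers and change them between blocks. It also has a phase variable $P$, which replaces $u$ by $(1-P)u+P(1-u)$ before averaging (Monteiro, 2020, Sections 1.2 and 2.3). We now include both features, together with a diffusion matrix that varies between blocks.

A *layered classifier* consists of a time $T\in(0,\infty)$, a nonzero weight $w\in L^\infty(\Omega)$, and right-continuous step functions $A(t),\alpha(t)$ on $[0,T)$ with finitely many jumps. Each $A(t)$ is a matrix field as in (1.2), and each $\alpha(t)$ is an arbitrary element of $C(\Omega)$. The label of $v\in\mathcal X$ is $1$ exactly when

$$\Psi(v):=\int_\Omega w\,\big(u(T)-\tfrac12\big)\ge0,\qquad u_t=\nabla\cdot(A(t)\nabla u)+f(u;\alpha(t)),\quad u(0)=v.$$

The phase corresponds to $w=1-2P$. Since $w$ may change sign, the labeling need not be monotone.

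**Theorem 8 (Recovery of all blocks).** Suppose two layered classifiers give the same labels on an open ball of $\mathcal X$ in which both labels occur. Then

$$\tilde T=T,\qquad\tilde A=A,\qquad\tilde\alpha=\alpha,\qquad\tilde w=\lambda w\ \text{ for some constant }\lambda>0.$$

Neither the number of blocks nor their durations are assumed known, and there is no exceptional set of parameters.

The proof is in Appendix B.2. A ripple at the input reveals the first block. Although it does not survive to later blocks, the linearized flow has dense range. This lets us transfer second-order information about the decision boundary to the start of the next block and test it with ripples there.

## 4 Discussion and open questions

### 4.1 On diffusion, drift and discretization

Diffusion is what makes the whole reaction term visible. If $A=0$, a bistable equation drives $v$ to zero exactly when $v<\alpha$ everywhere. The basin then reveals only the middle zero of $f$.

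A drift cannot be added to the unknowns of Theorem 5. In a homogeneous medium on the torus, a constant drift merely translates solutions and changes no $h_T$.

Our theorems concern the continuum model, and their analogues can fail on a coarse grid. Take continuous time and two symmetrically coupled pixels with $\alpha=(a,1-a)$. Then

$$\frac d{dt}(u_1+u_2-1)=f(u_1;a)-f(1-u_2;a).$$

So $u_1+u_2-1$ keeps its sign, and $h_T$, for finite $T$, does not depend on $a$.

### 4.2 Comparison with identifiability of neural networks

Recovering a network from its outputs goes back at least to Fefferman (1994). Recent results cover polynomial networks (Usevich et al., 2025) and their residual versions (Dahlgren, Marchetti and Kohn, 2026). Carlini et al. (2025) extract ReLU networks from labels alone. These works concern finitely many weights, usually under genericity or non-degeneracy assumptions. In Theorems 5, 6 and 8 the unknowns are functions.

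### 4.3 Open questions

We do not know whether Theorem 8 holds for arbitrary smooth dependence on $t$. Its density argument also gives no bound on the number of labels needed beyond the first block. For a logistic reaction $r(x)u(1-u)$ with $r>0$, the proof of Theorem 5 determines $(A,f)$ up to a factor $\rho(x)$, but does not show that this factor is constant.

# Appendix

## A Some standard parabolic facts

**Positivity.** The semigroup $e^{t\mathcal L}$ is a positive contraction on $C(\Omega)$. At each $t>0$ its kernel lies between two positive constants. The difference of two solutions of (1.2) solves $z_t=\mathcal Lz+Vz$ with $|V|\le M$. On nonnegative functions, the evolution operator of this equation lies between $e^{-Mt}e^{t\mathcal L}$ and $e^{Mt}e^{t\mathcal L}$. Applying this to $z(0)_\pm$ gives (2.2).

**Stability.** If $y_t=\mathcal Ly+f(x,y)+r$ in the mild sense, Gronwall's inequality gives

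$$\|y(t)-S_ty(0)\|\le e^{Mt}\int_0^t\|r(t')\|\,dt'.\tag{A.1}$$

The same estimate holds for linear equations with a bounded potential. For the cubic reaction, solutions depend smoothly on their initial data in $C(\Omega)$ (Henry, 1981, Chapter 3).

**Uniqueness.** Let $p$ solve $-p_t=\mathcal Lp+Vp$ on $[t_0,t_1]$, $t_0<t_1$, with our boundary conditions, $V$ bounded and $p(t_1)\in L^2$.

- **(BU)** If $p(t_0)=0$, then $p(t_1)=0$ (Bardos and Tartar, 1973).
- **(UC)** If $p(t_0)$ vanishes on a ball, then $p(t_0)=0$. This is Theorem 2(2) of Escauriaza, Fernández and Vessella (2006), applied along a chain of interior balls.

## B Proofs of the remaining results

### B.1 Proof of Proposition 3

*Profiles.* Call a smooth function $Y(x,\theta,\sigma)$, $\sigma\ge0$, a *profile* if it is $2\pi$-periodic in $\theta$, vanishes for $x\notin\operatorname{supp}\chi$, and is $O(e^{-\nu\sigma})$, with all its derivatives, for every $\nu<\min q$. Profiles are preserved by differentiation, products and multiplication by $\sigma$. They are also preserved by $Y\mapsto N(x,Y)$, because $N(x,0)=0$.

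Write $Y^k(x,t)=Y(x,k\xi\cdot x,k^2t)$. The chain rule gives

$$(\partial_t-\mathcal L)Y^k=\big(k^2\mathcal PY-k\mathcal B\partial_\theta Y-\mathcal LY\big)^k,\tag{B.1}$$

where $\mathcal P=\partial_\sigma-q\partial_\theta^2$ and $\mathcal B=2A\xi\cdot\nabla_x+\nabla\cdot(A\xi)$.

For every profile $G$ there is a profile $Y$ with

$$\mathcal PY=G,\qquad Y|_{\sigma=0}=-\int_0^\infty\langle G\rangle\,d\sigma.\tag{B.2}$$

Its Fourier coefficients in $\theta$ are

$$\hat Y(0,\sigma)=-\int_\sigma^\infty\hat G(0,\sigma')\,d\sigma',\qquad \hat Y(n,\sigma)=\int_0^\sigma e^{-n^2q(\sigma-\sigma')}\hat G(n,\sigma')\,d\sigma'\quad(n\ne0).$$

Differentiation produces powers of $n$ and of $\sigma-\sigma'$. These are absorbed by the rapid decay of $\hat G$ in $n$ and by the exponential. Thus each exponentially weighted derivative norm of $Y$ is controlled by finitely many such norms of $G$.

*The expansion.* With $W$ and its derivatives evaluated at $(\theta,q(x)\sigma)$, set

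$$Y_0=\chi W,\qquad Y_1=\sigma(\mathcal B\chi)W_\theta+\sigma^2\chi\,(A\xi\cdot\nabla q)\,W_{\theta\theta\theta}.$$

Then $\mathcal PY_0=0$. Since $\nabla_xY_0=W\nabla\chi+\sigma\chi W_{\theta\theta}\nabla q$, we also have $\mathcal PY_1=\mathcal B\partial_\theta Y_0$. Use (B.2) to solve

$$\mathcal PY_2=\mathcal B\partial_\theta Y_1+\mathcal LY_0+N(x,Y_0),\qquad \mathcal PY_3=\mathcal B\partial_\theta Y_2+\mathcal LY_1+N_y(x,Y_0)Y_1.$$

As $\langle Y_0\rangle=\langle Y_1\rangle=0$, only the last term on each right side contributes to its mean. Rescaling $\sigma$ by $q$ gives $Y_2|_{\sigma=0}=-g_2$.

For $Y_3$, the term $N_y(x,\chi W)W_\theta$ is a $\theta$-derivative and has mean zero. Two integrations by parts give

$$\langle N_y(x,\chi W)W_{\theta\theta\theta}\rangle=-\chi\langle N_{yy}W_\theta W_{\theta\theta}\rangle=\tfrac12\chi^2\langle N_{yyy}W_\theta^3\rangle.$$

Rescaling $\sigma$ again, we get $Y_3|_{\sigma=0}=-g_3$.

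Let $Y=\sum_{j=0}^3k^{-j}Y_j$, so that $Y^k(\cdot,0)=v_k-\bar v_k$. Fix $\nu=\frac12\min q$. Below, $C_0$ and $C_1$ may increase from line to line. They retain the dependence stated in the proposition, because the construction uses finitely many of the operations just described. By (B.1) and Taylor's formula for $N$,

$$\big|(\partial_t-\mathcal L)Y^k-N(x,Y^k)\big|\le C_1k^{-2}e^{-\nu k^2t}.\tag{B.3}$$

We have $|W|\le\|\vartheta\|$ and $|Y-Y_0|\le C_1k^{-1}e^{-\nu\sigma}$. After enlarging $C_1$, every $k\ge C_1$ therefore satisfies $v_k,\bar v_k\in\mathcal X$ and

$$|Y^k|\le2\|\chi\|\|\vartheta\|,\qquad |Y^k|\le C_0e^{-\nu k^2t}.$$

*The error.* Put $\bar u=S_t\bar v_k$. Since $\|e^{t\mathcal L}v-v\|\le t\|\mathcal Lv\|$ and $f$ is bounded, Duhamel's formula gives $\|\bar u(t)-v\|\le C_1(k^{-2}+t)$. Integrating (2.3) in $y$ from $0$ to $Y^k$ yields

$$\big|N(x,Y^k)-f(x,\bar u+Y^k)+f(x,\bar u)\big|\le\big(\mu+M\|\bar u-v\|\big)|Y^k|.$$

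The function $\bar u+Y^k$ starts at $v_k$. It obeys the boundary conditions because $Y^k$ is supported in $\operatorname{supp}\chi$. By (B.3), it solves (1.2) with a residual satisfying

$$\|r(t)\|\le\big(C_0\mu+C_1(k^{-2}+t)\big)e^{-\nu k^2t}.$$

The time integral of this bound is at most $C_0\mu k^{-2}+C_1k^{-4}$. Also $\|Y^k(\cdot,\tau)\|\le C_1k^{-4}$. Now (A.1) gives (2.5). ∎

### B.2 Proof of Theorem 8

Let $\Psi_{t_0}$ denote the score $\Psi$ as a function of the state at time $t_0$. Along a solution $u$, let $U(t,t_0)$ be the linearized evolution, and let $p$ solve

$$-p_t=\nabla\cdot(A(t)\nabla p)+f_u(u;\alpha(t))\,p,\qquad p(T)=w.$$

Differentiating the equation once and twice, and pairing with $p$, gives at the state $u(t_0)$

$$D\Psi_{t_0}\psi=(p(t_0),\psi),\qquad D^2\Psi_{t_0}[\psi,\psi]=\int_{t_0}^T\!\!\int_\Omega p\,f_{uu}\,\big(U(t,t_0)\psi\big)^2.\tag{B.4}$$

The function $p$ is bounded, so both forms extend continuously to $L^2$. It is also continuous for $t<T$. Applying (BU) block by block shows that $p(t_0)\ne0$. When $t_0<T$, (UC) then shows that $p(t_0)$ is nonzero on a dense set.

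The next lemma is a variable-coefficient form of the computation of Mazari, Nadin and Toledo Marrero (2021).

**Lemma 9 (The Hessian at high frequency).** Let $t_0<T$, $\chi\in\mathcal D$, $|\xi|=1$, $q=\xi\cdot A(t_0)\xi$ and $\psi_k=\chi\sin(k\xi\cdot x)$. Then $(p(t_0),\psi_k)=O(k^{-2})$, and

$$\lim_{k\to\infty}k^2D^2\Psi_{t_0}[\psi_k,\psi_k]=\int_\Omega p(t_0)\,\frac{1+\alpha(t_0)-3u(t_0)}{2q}\,\chi^2.$$

**Proof.** Choose $t_1>t_0$ with $A,\alpha$ constant on $[t_0,t_1)$, and write $t'=t-t_0$. Take $Y_0,Y_1$ from Appendix B.1 with $\vartheta=\sin\theta$. By (B.1), $(Y_0+k^{-1}Y_1)^k(x,t')$ solves the linearized equation with residual $O(e^{-\nu k^2t'})$. By (A.1), uniformly on $[t_0,t_1]$,

$$U(t,t_0)\psi_k=e^{-k^2qt'}\psi_k+O\big(k^{-1}e^{-\nu k^2t'}+k^{-2}\big).$$

This is $O(k^{-2})$ at $t_1$, and hence on $[t_1,T]$. The first assertion follows from $(p(t_0),\psi_k)=(w,U(T,t_0)\psi_k)$.

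In (B.4) we may replace the square by $e^{-2k^2qt'}\psi_k^2$, with total error $O(k^{-3})$. The measures $k^2e^{-2k^2qt'}dt'$ concentrate at $t'=0$ with mass tending to $1/(2q)$, uniformly in $x$. Finally, $f_{uu}=2(1+\alpha-3u)$ and $\sin^2(k\xi\cdot x)\rightharpoonup\frac12$. ∎

**Proof of Theorem 8.** *Step 1: second-order contact.* The derivative $D\Psi$ never vanishes. So the zeros of $\Psi$ in the given ball form a smooth hypersurface $Z$, across which $\Psi$ changes sign. Thus $Z$ is the set of threshold data in the ball. It is nonempty, and it is the same for both classifiers.

Fix $v\in Z$. Then $D\tilde\Psi(v)=\lambda D\Psi(v)$ for some $\lambda>0$. Differentiating $\tilde\Psi-\lambda\Psi=0$ twice along curves in $Z$ shows that $D^2(\tilde\Psi-\lambda\Psi)(v)$ vanishes on the tangent space $T_vZ$.

*Step 2: passing through the common blocks.* We may assume $\tilde T\le T$. Let $t_0$ be the largest number in $[0,\tilde T]$ such that the coefficients of the two classifiers agree on $[0,t_0)$. Let $\Phi$ be their common solution map from time $0$ to $t_0$. Then

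$$\tilde\Psi-\lambda\Psi=G\circ\Phi,\qquad G=\tilde\Psi_{t_0}-\lambda\Psi_{t_0}.$$

The range $\mathcal R$ of $D\Phi(v)$ is dense in $L^2$. Indeed, an element orthogonal to $\mathcal R$ is the final value of an adjoint solution that vanishes at time $0$, and so it is zero by (BU). It follows that $DG(\Phi(v))=0$, that is,

$$\tilde p(t_0)=\lambda p(t_0).$$

If $t_0=T$, this proves the theorem. Suppose that $t_0<T$, and write $p_0=p(t_0)$.

We have $D\Phi(v)T_vZ=\mathcal R\cap p_0^\perp$, and this space is dense in $p_0^\perp$. To see the density, choose $y_0\in\mathcal R$ with $(p_0,y_0)=1$ and apply the bounded projection $y\mapsto y-(p_0,y)y_0$ to $\mathcal R$. Because $DG(\Phi(v))=0$, the chain rule and Step 1 show that $\Gamma=D^2G(\Phi(v))$ vanishes on $\mathcal R\cap p_0^\perp$. By continuity it vanishes on $p_0^\perp$.

*Step 3: testing with ripples.* By Lemma 9, $\psi_k-\eta_kp_0\in p_0^\perp$ for some $\eta_k=O(k^{-2})$. Hence

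$$k^2\Gamma[\psi_k,\psi_k]=2k^2\eta_k\Gamma[\psi_k,p_0]-k^2\eta_k^2\Gamma[p_0,p_0]\longrightarrow0,$$

since $\psi_k\rightharpoonup0$ in $L^2$.

Put $e=1/(\xi\cdot A(t_0)\xi)$. If $t_0<\tilde T$, define $\tilde e$ likewise. If $t_0=\tilde T$, then $\tilde\Psi_{t_0}$ is affine, and we put $\tilde e=0$ and $\tilde\alpha(t_0)=0$. Now evaluate the limit with Lemma 9. Since $\chi$ is arbitrary and $p_0$ is nonzero on a dense set,

$$e\,\big(1+\alpha(t_0)-3\Phi(v)\big)=\tilde e\,\big(1+\tilde\alpha(t_0)-3\Phi(v)\big)\quad\text{on }\Omega.\tag{B.5}$$

*Step 4: separating diffusion from the medium.* Identity (B.5) holds for every $v\in Z$. Differentiating it along $Z$ shows that multiplication by $e-\tilde e$ annihilates $\mathcal R\cap p_0^\perp$, and therefore $p_0^\perp$. A multiplication operator on $L^2(\Omega)$ of rank at most one is zero. Thus $\tilde e=e>0$ for every $\xi$.

It follows that $t_0<\tilde T$ and $\tilde A(t_0)=A(t_0)$. Then (B.5) gives $\tilde\alpha(t_0)=\alpha(t_0)$. The coefficients are right-continuous step functions, so they agree beyond $t_0$. This contradicts the maximality of $t_0$. ∎
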